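# A Sharp Threshold for Private Estimation with Non-Pathological Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bun et al. (FOCS 2015) proved that finitely many samples cannot privately locate the median of an arbitrary distribution over $\mathbb R$. We determine how much approximate structure removes this obstacle. Suppose the distribution is within Kolmogorov distance $\gamma$ of a model whose quantiles are semialgebraic functions of $p$ real parameters. Then a $4(p+2)\gamma$-approximate median can be found with $(\varepsilon,\delta)$-differential privacy. For some such models, no non-trivial accuracy below $4(p-3)\gamma$ is attainable.

The same rate governs estimation in a general metric. If a target can be estimated without privacy to every accuracy, and $p$-parameter semialgebraic models approximate it with error $o(1/p)$, then it can be estimated privately. Error $O(1/p)$ does not suffice.

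## 1 Introduction

Differential privacy [DMNS06] usually makes a statistical task more expensive, and occasionally makes it impossible. The basic example of the second kind is the *interior point* problem: given samples from a distribution $P$ over $\mathbb R$, output a point between the ends of its support. Bun, Nissim, Stemmer, and Vadhan [BNSV15] showed that no private algorithm does this for every $P$ with a fixed number of samples. The same then holds for finding an *$\alpha$-approximate median* with $\alpha<1/2$, meaning a point $y$ with
$$\Pr_{X\leftarrow P}[X\le y]\ge \tfrac12-\alpha\qquad\text{and}\qquad \Pr_{X\leftarrow P}[X<y]\le\tfrac12+\alpha .$$

One can avoid this result by working over a finite domain [BNS13, CLNSS23], or by restricting $P$ [DL09, KV18]. Aliakbarpour, Silver, Steinke, and Ullman [ASSU23] showed that a very mild restriction is enough for interior points. They assume only *$C$-bounded normalized variance*, that is, $\mathbb E|X-\mu|^2\le C(\mathbb E|X-\mu|)^2$. They concluded that the impossibility result is brittle, and proposed finding mild assumptions for richer tasks. This raises a general question: *how much structure does a problem need before privacy becomes possible?*

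We answer this question with structure measured as in approximation theory, by how well $p$ real parameters describe the data. Call a model $\{P_\theta\}$ with $\theta\in\mathbb R^p$ *algebraic* if each quantile of $P_\theta$ is a semialgebraic function of $\theta$. Every location-scale family is an example, as are histograms with movable bins. The parameters need not be bounded.

Every distribution is within Kolmogorov distance $1/(2p)$ of the algebraic model with $p$ equal atoms, so this degree of approximation is no assumption at all. For large $p$, beating it by a factor of four turns out to be exactly what is needed.

**Theorem 1.1 (Informal).** *For every algebraic model with $p$ parameters, a private algorithm with finite sample complexity finds a $4(p+2)\gamma$-approximate median of any distribution within Kolmogorov distance $\gamma$ of the model. If $\alpha<\min\{4(p-3)\gamma,1/2\}$, there is such a model for which no private algorithm finds an $\alpha$-approximate median.*

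Lower bounds here and below refer to the usual regime $\varepsilon\le1$, $\delta\le a_0/n^2$, where $n$ is the sample size and $a_0$ is a small constant. For interior points, the critical approximation error is therefore $(1+o(1))/(8p)$.

If the model has a short formula with integer coefficients, the algorithm is efficient and *need not be told the model*. The restriction to algebraic models cannot be dropped. Once exponentiation is allowed, the lower bound rises from about $4p\gamma$ to $2^{p-2}\gamma$.

Our second result shows that the rate $1/p$ is not particular to medians.

**Theorem 1.2 (Informal).** *Let $\psi(P)$ be a target in a metric space, for $P$ in an arbitrary family of distributions. Suppose $\psi$ can be estimated without privacy to every accuracy, uniformly over the family. Suppose also that $p$-parameter models with semialgebraic distances approximate $\psi$ uniformly, with error $o(1/p)$. Then $\psi$ can be estimated privately to every accuracy. For every constant $a>0$, this is false with $a/p$ in place of $o(1/p)$.*

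The impossibility result of Bun et al. thus lies on the boundary of a general positive theorem. The condition is the best possible one stated in terms of the approximation rate, although individual families can be tractable without it.

The proof also gives two further results. Like Theorem 1.2, they do not come with efficient algorithms.

* **Calibrating to sensitivity in a general metric.** A statistic with $p$ coordinates and sensitivity $\Delta$ in a semialgebraic metric of description size $s$ can be released with error $\Delta p^2\cdot O(\mathrm{poly}(s)+\log(1/\delta))/\varepsilon$. For example, a stable training procedure for a ReLU network can be made private with no bound on the weights.
* **Learning under bounded normalized variance.** For every semialgebraic class of real-valued predictors, linear or not, non-private learnability in $L_1$ implies private learnability if differences of predictors satisfy the assumption of [ASSU23].

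The closest general result is due to Afzali et al. [AAB+26], who proved that every class of distributions learnable in total variation is privately learnable. Their coupling argument is specific to total variation, and the Kolmogorov neighborhoods in Theorem 1.1 are not learnable in that distance. The reductions of [AL22, AAL23] allow other distances, but need a masking mechanism to be supplied for each one. Cover-based methods [BKSW19] need locally small covers. Blanchard, Shetty, and Rakhlin [BSR26] study private classification over a family of distributions through a smoothness condition. We assume none of these properties.

### 1.1 Technical Overview

The algorithms of [DL09, KV18, ASSU23] first find the scale of the data, and then its location on a grid of that scale. The first step fails when nested quantile intervals have wildly different lengths. Finding a usable scale is then another interior point problem, now for the logarithms of those lengths. This is the recursion of [BNS13, BNSV15], and in general it need not terminate.

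We show that near an algebraic model it terminates after one extra step. If that step also failed, the model would produce $p+1$ ratios of lengths, each an enormous power of the previous one. But $p+1$ semialgebraic functions of $p$ parameters satisfy a polynomial equation. At such widely separated arguments one monomial dominates all the others, except at a fixed finite list of scales. The equation therefore cannot hold. This is a quantitative form of the classical fact that the rank of a valuation is bounded by transcendence degree.

Each of the $p+1$ ratios uses about $2\gamma$ of the available quantile range. Passing from lengths to ratios of lengths halves that range, which gives the constant four. Our lower bound runs the recursion backwards, in the manner of [BNSV15]. It produces hard distributions close to the $4m$ points $c\pm\rho R_j^{\pm1}$, which are described by only $m+2$ parameters.

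For general problems we fix the output one coordinate at a time, as in [BMNS19, KT26]. With $p$ model parameters and $q$ output coordinates, the loss in accuracy is a factor $O(pq)$, *regardless of the complexity of the defining formulas*. To prove Theorem 1.2, we fix $q$ according to the desired accuracy and let $p$ grow.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $|I|$ for the length of an interval. Throughout, $\varepsilon,\delta,\beta\in(0,1]$.

### 2.1 Background

An algorithm $\mathcal A$ is **$(\varepsilon,\delta)$-differentially private** (DP) if $\Pr[\mathcal A(\mathbf x)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathbf x')\in E]+\delta$ for all events $E$ and all datasets $\mathbf x,\mathbf x'$ differing in one entry.

**Private selection.** The next two lemmas are standard variants of the exponential and choosing mechanisms [MT07, BNS13]. Their proofs are in the appendix.

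**Lemma 2.1.** *Suppose each dataset $\mathbf x$ assigns costs $c_{\mathbf x}(z)\in[0,\infty]$ to candidates $z$, with $c_{\mathbf x}\le c_{\mathbf x'}+1$ for neighboring datasets. Suppose some candidate always has cost $0$, and at most $L$ have cost below $H_0=(4/\varepsilon)\ln(4L/\delta)$. Then an $(\varepsilon,\delta)$-DP algorithm always returns a candidate of cost below $H_0$.*

**Lemma 2.2 (Voting).** *Suppose each of $N$ voters approves at most $L$ candidates, and let $H=(8/\varepsilon)\ln(4(NL+1)/\delta)$. There is an algorithm that is $(\varepsilon,\delta)$-DP with respect to changing one voter and has the following guarantee. If the leading candidate has $v\ge2H$ votes, it returns a candidate with more than $v-H$ votes.*

We use the lower bound of Bun et al. in distributional form. This form follows from their bound for datasets and their lemma on subsampling with replacement.

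**Fact 2.3 [BNSV15].** *There is a constant $a_0>0$ such that for every $n$ there is a $U$ with the following property. Every $(1,a_0/n^2)$-DP algorithm taking $n$ samples finds an interior point with probability at most $3/4$ on some distribution over $\{1,\dots,U\}$.*

**Semialgebraic sets.** A set is **semialgebraic** if it is defined by a first-order formula built from polynomial inequalities over $\mathbb R$. A function is semialgebraic if its graph is.

A formula has **size $s$** if it has at most $s$ variables, at most $2^s$ polynomials of degree at most $2^s$, and a constant number of quantifier blocks. The degree of each bound $\mathrm{poly}(s)$ may depend on that constant. Coefficients are arbitrary reals. In an **integer formula** of size $s$, they are integers of at most $2^s$ bits.

**Fact 2.4 [BPR06, Chapters 5 and 14].** *Semialgebraic maps do not increase dimension. Every formula is equivalent to a quantifier-free one. For a formula of size $s$, the number and degrees of the resulting polynomials are at most $2^{\mathrm{poly}(s)}$. For an integer formula, the resulting coefficients are integers of at most $2^{\mathrm{poly}(s)}$ bits.*

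### 2.2 Problem Definitions

Let $F_P$ be the CDF of $P$, and let $Q_P(u)=\inf\{x:F_P(x)\ge u\}$ for $u\in(0,1)$. The **Kolmogorov distance** is $d_K(P,P')=\sup_x|F_P(x)-F_{P'}(x)|$. For $0<u\le u+t<1$,
$$d_K(P,P')\le t\quad\Longrightarrow\quad Q_P(u)\le Q_{P'}(u+t).\tag{1}$$

**Definition 2.5.** A family $\{P_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$ is an **algebraic model with $p$ parameters** if $\theta\mapsto Q_{P_\theta}(u)$ is semialgebraic for each fixed $u$. A distribution $P$ is **within $\gamma$** of the model if $d_K(P,P_\theta)\le\gamma$ for some $\theta$.

**Definition 2.6.** A **chain** is a sequence $I=(I_0\subseteq\dots\subseteq I_k)$ of nonempty bounded intervals. A set of chains is **interleaved** if $I_j\subseteq I'_{j+1}$ for all members $I,I'$ and all $j<k$. A **mesh** for $I$ is an integer power of two $h$ with $|I_1|\le4h$ and $2h\le|I_k|$.

## 3 Median Algorithm

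Our algorithm follows the subsample-and-aggregate pattern [NRS07]. Each block of data gives a chain of quantile intervals, and a deterministic rule rounds that chain to a point. We will show that only a few distinct points arise, so that one of them can be released by voting.

The rule has two parameters: an integer $T\ge2$ and a finite set $\Sigma$ of powers of two.

**Algorithm 1: Median Algorithm**

`snap`$(I,h)$, where $h$ is a mesh for $I$:

1. Return the least multiple of $h$ that lies in the last interval of $I$ and is at distance less than $h$ from the midpoint of $I_0$.

`round-chain`$(I;T,\Sigma)$, where $I=(I_0,\dots,I_k)$ and $k=2\kappa+1$:

1. Set $\ell_j=|I_j|$. If $\ell_1=0$, return the only point of $I_1$.
2. For $0\le j\le\kappa$, set $D_j=[\log\ell_{\kappa+1-j},\ \log\ell_{\kappa+1+j}]$ and $w_j=|D_j|$.
3. Apply the first case that holds.
   * (a) If $w_1\le1$, set $z=\log\ell_{\kappa+1}$.
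   * (b) If $\Sigma$ contains a mesh for $D$, let $g$ be the least one, and set $z=$ `snap`$(D,g)$.
   * (c) If $w_{j+1}\le Tw_{j-1}$ for some $2\le j<\kappa$, take the least such $j$. Let $g$ be the power of two with $2g\le w_j<4g$, and set $z=$ `snap`$(D,g)$.
   * (d) Otherwise, return $\bot$.
4. Return `snap`$(I,2^{\lfloor z\rfloor-1})$.

`median-main`$(\mathbf x;\varepsilon,\delta,\alpha,p,T,\Sigma,N)$:

1. Set $k=8(p+1)(p+2)-1$ and $\eta=\alpha/(k+1)$. Split $\mathbf x$ into $N$ equal blocks.
2. For each block, with empirical distribution $\hat P$, set $I_j=[Q_{\hat P}(\frac12-j\eta),\,Q_{\hat P}(\frac12+j\eta)]$ for $0\le j\le k$. The block votes for `round-chain`$(I;T,\Sigma)$, and abstains if this is $\bot$.
3. Return the candidate selected by Lemma 2.2.

**Theorem 3.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. Fix an algebraic model with $p\ge1$ parameters and $\alpha\in(0,1/2)$, and let $\gamma=\alpha/(4(p+2))$.*

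1. *There are $T$ and $\Sigma$ for which the algorithm returns an $\alpha$-approximate median with probability at least $1-\beta$, for every $P$ within $\gamma$ of the model. It uses $N=O\big(\frac M\varepsilon\log\frac{M}{\varepsilon\delta}\big)$ blocks of $O\big(\frac{p^4}{\alpha^2}\log\frac N\beta\big)$ samples, where $M=O(|\Sigma|+p^2\log T)$.*
2. *Suppose $\{(\theta,x,u):F_{P_\theta}(x)\ge u\}$ has an integer formula of size $s$, and $\alpha$ is a rational of at most $2^s$ bits. Then we may take $T=2^S$ and $\Sigma=\{2^{-1},2^0,\dots,2^S\}$ with $S=\mathrm{poly}(s)$.*

In the second case the algorithm depends on the model only through $p$ and $s$. Its sample size and running time are polynomial in $s$, $1/\alpha$, $1/\varepsilon$ and $\log(1/(\beta\delta))$, with operations on reals counted at unit cost.

*Proof (Theorem 3.1).* One sample affects one vote, so privacy follows from Lemma 2.2.

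By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\beta$ every block has $d_K(\hat P,P)\le\eta/2$. Assume that this holds. By (1), the chains of the blocks are interleaved. Every point of any $I_k$ is an $\alpha$-approximate median, because $k\eta+\eta/2\le\alpha$.

Let $J(\theta)$ be the chain formed in the same way from $P_\theta$. Put $b=2p+3$, so that $k=4(p+1)(b+1)-1$ and $\gamma=(b-1)\eta$. For some $\theta$, every block has $d_K(\hat P,P_\theta)\le b\eta$. By (1) and Proposition 3.4, there is a choice of $T$ and $\Sigma$, independent of $P$, for which no block abstains. That proposition also gives the choice in part 2.

By Proposition 3.2, the votes go to at most $M$ candidates. The leader therefore has at least $N/M\ge2H$ votes. Lemma 2.2 returns a candidate that received a vote, and this candidate lies in some $I_k$. ∎

### 3.1 Interleaved Chains Round to Few Points

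**Proposition 3.2.** *If `round-chain` does not return $\bot$, it returns a point of $I_k$. On any interleaved set of chains, it takes $O(|\Sigma|+k\log T)$ distinct values.*

**Lemma 3.3.** *If $h$ is a mesh for $I$, then `snap`$(I,h)$ exists. On an interleaved set of chains that all have $h$ as a mesh, it takes at most six values.*

*Proof.* Let $x$ be the midpoint of $I_0$. The last interval contains $x$ and has length at least $2h$. It therefore contains $[x,x+h)$ or $(x-h,x]$, and each of these contains a multiple of $h$.

Now fix one member $I^\circ$ of the set. All the midpoints lie in $I_1^\circ$, which has length at most $4h$. So all outputs lie in an open interval of length $6h$. ∎

*Proof (Proposition 3.2).* In case (c), $g$ is a mesh for $D$, since $w_1\le w_j\le w_\kappa$. In each of cases (a)–(c) we thus have $z\in D_\kappa=[\log\ell_1,\log\ell_k]$. It follows that $2^{\lfloor z\rfloor-1}$ is a mesh for $I$, and the output lies in $I_k$.

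Consider an interleaved set. All members with $\ell_1=0$ return the same point, because $I_0\subseteq I_1'$. For the other members, the inequalities $\ell_j\le\ell'_{j+1}$ show that the derived chains $D$ are interleaved. We count the possible values of $\lfloor z\rfloor$.

* In case (a), fix one member, with derived chain $D^\circ$. Every $z$ from this case lies in $D_1^\circ$, which has length at most one. This gives at most two values.
* In case (b), Lemma 3.3 gives at most $6|\Sigma|$ values.
* In case (c), fix $j$ and one member that uses it. Every member then has $w^\circ_{j-1}\le w_j\le w^\circ_{j+1}\le Tw^\circ_{j-1}$. So $g$ takes at most $\log T+2$ values for this $j$. Lemma 3.3 gives at most $6\kappa(\log T+2)$ values in total.

By Lemma 3.3 again, each value of $\lfloor z\rfloor$ yields at most six outputs. ∎

### 3.2 Chains Near an Algebraic Model Can Be Rounded

**Proposition 3.4.** *Let $p\ge1$ and $b\ge0$ be integers, and let $k=4(p+1)(b+1)-1$. For $\theta$ in a subset of $\mathbb R^p$, let $J(\theta)=(J_0,\dots,J_k)$ be a chain whose lengths are semialgebraic in $\theta$. There are $T$ and $\Sigma$ such that `round-chain`$(I;T,\Sigma)\ne\bot$ whenever, for some $\theta$,*
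$$I_j\subseteq J_{j+b}(\theta)\quad\text{and}\quad J_j(\theta)\subseteq I_{j+b}\qquad(0\le j\le k-b).\tag{2}$$
*If each length has a formula of size $s$, then $T,|\Sigma|\le2^{\mathrm{poly}(s)}$. For integer formulas, we may take $T=2^S$ and $\Sigma=\{2^{-1},\dots,2^S\}$ with $S=\mathrm{poly}(s)$.*

The proof rests on the following property of polynomial equations.

**Lemma 3.5.** *Let $G=\sum_a G_ax^a$ be a nonzero polynomial in $x_0,\dots,x_p$, of degree at most $d\ge1$ in each variable. Let $N_0=(d+1)^{p+1}$. Suppose $G(2^{v_0},\dots,2^{v_p})=0$, where $v_0>4\log N_0$ and $v_{i+1}\ge8dv_i$ for all $i<p$. Then there are an index $i$ and nonzero coefficients $G_a,G_{a'}$ such that*
$$\frac{\xi}{2d}\le v_i\le2\xi,\qquad\text{where }\xi=\big|\log|G_a/G_{a'}|\big|.$$

*Proof.* Let $a$ and $a'$ index the two terms of largest absolute value at the given point. There are at most $N_0$ terms and they sum to zero, so these two are within a factor $N_0$ of each other. Hence
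$$\Big|\log|G_a/G_{a'}|+\sum_l(a_l-a'_l)v_l\Big|\le\log N_0 .$$
Let $i$ be the largest index with $a_i\ne a_i'$. The $i$th summand has absolute value between $v_i$ and $dv_i$. The earlier summands total at most $dv_i/(8d-1)\le v_i/7$ in absolute value, and $\log N_0\le v_i/4$. Therefore $v_i/2\le\xi\le2dv_i$. ∎

*Proof (Proposition 3.4).* Here $\kappa=(p+1)(2b+2)-1$. For $0\le i\le p$, put $j_i=b+1+i(2b+2)$, so that $j_0-b=1$ and $j_p+b=\kappa$. Wherever the denominators are positive, define
$$R_i(\theta)=\frac{|J_{\kappa+1+j_i}(\theta)|}{|J_{\kappa+1-j_i}(\theta)|}.$$

The image $Z\subseteq\mathbb R^{p+1}$ of $(R_0,\dots,R_p)$ has dimension at most $p$, so it has empty interior. Let $G$ be the product of the nonzero polynomials in a quantifier-free formula for $Z$. Then $G$ vanishes on $Z$. Indeed, near a point where no factor vanishes, all signs are constant, and so is membership in $Z$.

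Take $d$ and $N_0$ as in Lemma 3.5, and let $T\ge8d$. Let $\Lambda$ be the union of $[1,4\log N_0]$ and all the intervals $[\xi/(2d),2\xi]$ from that lemma. Let $\Sigma$ contain every power of two $g$ such that $2g\le v<4g$ for some $v\in\Lambda$ with $v>1$. There are $O(N_0^2\log(2d))$ such powers.

Suppose that $I$ satisfies (2) and the rule returns $\bot$. Then $\ell_1>0$. By (2), the numbers $v_i=\log R_i(\theta)$ are defined and satisfy
$$w_{j_i-b}\le v_i\le w_{j_i+b}.\tag{3}$$
Since case (a) fails, $v_0\ge w_1>1$. Since case (c) fails, for every $i<p$ we have
$$v_{i+1}\ge w_{j_i+b+2}>Tw_{j_i+b}\ge Tv_i .$$

Either $v_0\le4\log N_0$ or Lemma 3.5 applies. In both cases some $v_i$ lies in $\Lambda$, so $2g\le v_i<4g$ for some $g\in\Sigma$. By (3), $w_1\le v_i\le w_\kappa$. Thus $g$ is a mesh for $D$ and case (b) holds, a contradiction.

For the quantitative claims, $Z$ has a formula of size $\mathrm{poly}(s)$. Fact 2.4 gives $d,N_0\le2^{\mathrm{poly}(s)}$. For integer formulas it also gives $\xi\le2^{\mathrm{poly}(s)}$, so every required $g$ lies between $2^{-1}$ and $2^S$. ∎

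## 4 Matching Lower Bound

**Theorem 4.1.** *Let $\alpha\in(0,1/2)$ and $\gamma>0$. In each case below, there is a model with $p$ parameters that has the following property. For every $n$, no $(1,a_0/n^2)$-DP algorithm taking $n$ samples finds an $\alpha$-approximate median with probability at least $9/10$ for all $P$ within $\gamma$ of the model.*

1. *If $\alpha<4(p-3)\gamma$, the model can be algebraic.*
2. *If $p\ge2$ and $\alpha<2^{p-2}\gamma$, the model can consist of finitely supported distributions whose atoms are computed from the parameters by addition, subtraction and exponentiation.*

Fix $n$. Call a family of distributions on a common finite set of positive integers **$\rho$-hard** if every $(1,a_0/n^2)$-DP algorithm taking $n$ samples finds an interior point with probability at most $\rho$ on some member.

Given such a distribution $B$, a base $K$ and an integer $c$, let $B^c$ be the law of $c\pm V$. Here the sign is uniform, $X\leftarrow B$, and $V$ is uniform on $\{K^X,\dots,2K^X-1\}$. The next lemma shows that this operation preserves hardness while halving the approximation error.

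**Lemma 4.2.** *Let $\mathcal H$ be $\rho$-hard, and let $\zeta>0$. There are a base $K>4$ and a finite range of centers $c$ for which $\{B^c:B\in\mathcal H\}$ is $(\rho+\zeta)$-hard.*

*Moreover, suppose the atoms of $B$ have mass at most $\nu$, and $B$ is within Kolmogorov distance $\gamma'$ of the law of a real variable $\tilde X$. Then the atoms of $B^c$ have mass at most $\nu$, and $B^c$ is within $(\gamma'+\nu)/2$ of the law of $c\pm K^{\tilde X}$.*

*Proof.* Let $\mathcal H$ be supported on $\{1,\dots,U\}$. Choose an integer $L$, then a perfect square $K>4$, and then an integer $W$, so that
$$\frac1L+\frac{3nL}{\sqrt K}+\frac{3LK^U}{W}\le\zeta .$$
Let $c$ range over $W$ consecutive integers larger than $2K^U$.

Given a private algorithm $\mathcal A$, define $\mathcal A'$ as follows. It draws $c$ uniformly and converts each of its samples independently into a sample from $B^c$. It runs $\mathcal A$ to obtain $y$, and returns the integer nearest to $\log_K|y-c|$ (or $0$ if $y=c$). Then $\mathcal A'$ has the same privacy parameters as $\mathcal A$.

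Let $x_-$ and $x_+$ be the ends of the support of $B$, and put $R=K^{x_--1/2}$. If $y$ is an interior point of $B^c$, then $|y-c|<K^{x_++1/2}$. If in addition $|y-c|>R$, then $\mathcal A'$ returns an interior point of $B$.

Let $\phi(c)$ be the probability that $|y-c|\le R$ when the samples come from $B^c$. Consider the centers $c_j=c+3Rj$ for $0\le j<L$. Each $B^{c_j}$ is within total variation distance $3RL/K^{x_-}=3L/\sqrt K$ of $B^c$. The events $|y-c_j|\le R$ are disjoint, so
$$\frac1L\sum_j\phi(c_j)\le\frac1L+\frac{3nL}{\sqrt K}.$$
For uniform $c$, the law of each $c_j$ is within $3LK^U/W$ of the law of $c$. Hence $\mathbb E\,\phi(c)\le\zeta$.

Take $B\in\mathcal H$ on which $\mathcal A'$ succeeds with probability at most $\rho$. Then for some $c$, $\mathcal A$ succeeds on $B^c$ with probability at most $\rho+\zeta$.

For the last claim, we have $K^X\le V<K^{X+1}$. Thus $V$ determines $X$, which bounds the atoms, and the laws of $V$ and $K^X$ are within Kolmogorov distance $\nu$. Exponentiation preserves Kolmogorov distance, and attaching uniform signs to positive variables halves it. ∎

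*Proof (Theorem 4.1).* Fact 2.3 gives a $3/4$-hard family. Replace each variable $X$ by $JX+Y$, with $Y$ uniform on $\{0,\dots,J-1\}$. This preserves hardness, since an interior point $y$ of the new law gives the interior point $\lfloor y/J\rfloor$ of the old one. All atoms now have mass at most $\nu=1/J$.

Each member is within $1/(2m)$ of the uniform distribution on its $m$ quantiles at levels $(j-\frac12)/m$. Apply Lemma 4.2 a total of $t$ times, with $t\zeta\le1/10$. We obtain a $0.85$-hard family whose members are within $2^{-t}/(2m)+\nu$ of distributions of the following forms.

* For $t=2$, the approximating law is uniform on the points $c\pm\rho R_j^{\pm1}$ with $1\le j\le m$, for some $c\in\mathbb R$ and $\rho,R_j>0$. This is an algebraic model with $m+2$ parameters.
* For $m=1$, it is the law of $Z_t$, where $Z_0=c_0$ and $Z_i=c_i\pm\exp(Z_{i-1})$ with independent signs. This model has $t+1$ parameters. The bases $K$ can be absorbed into the parameters because, by induction, the set of laws of each $Z_i$ is closed under shifts and positive scalings.

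Now fix $\omega\in(2\alpha,1)$. Mix each hard distribution, with weight $\omega$, with two atoms of mass $(1-\omega)/2$ at $\pm A$. Here $A$ exceeds every point of the common support. Any $\alpha$-approximate median of the mixture is an interior point of the hard distribution. Samples from the mixture can be simulated one at a time, which preserves privacy.

Pad the model in the same way, with $A$ as one more parameter. The approximation error becomes at most $\omega(2^{-t}/(2m)+\nu)$. If $\alpha<2^tm\gamma$, we can choose $\omega$ and $\nu$, independently of $n$, so that this is at most $\gamma$.

Take $(t,m)=(2,p-3)$ for part 1, and $(t,m)=(p-2,1)$ for part 2. ∎

## 5 General Estimation Problems

Let $\mathcal F$ be a family of distributions on any domain, and let $\psi$ map $\mathcal F$ to a pseudometric space.

An **algebraic sieve** is a sequence of maps $\iota_p$ from sets $\Theta_p\subseteq\mathbb R^p$ into that space, for infinitely many $p$. We require that each set
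$$\{(\theta,y)\in\Theta_p\times\Theta_q:\operatorname{dist}(\iota_p\theta,\iota_qy)\le u\}$$
is semialgebraic. The **error** of the sieve is
$$e_p=\sup_{P\in\mathcal F}\ \inf_{\theta\in\Theta_p}\operatorname{dist}(\psi(P),\iota_p\theta).$$

Call $\psi$ **estimable** if, for every $r>0$, some estimator with a fixed sample size is within $r$ of $\psi(P)$ with probability at least $9/10$ for all $P\in\mathcal F$. To keep measurability routine, each estimator takes values in one level of the sieve.

**Theorem 5.1.** *Suppose $\psi$ is estimable and has an algebraic sieve with $\liminf_p\,p\,e_p=0$. Then for every $\alpha>0$, an $(\varepsilon,\delta)$-DP algorithm estimates $\psi(P)$ within $\alpha$ with probability at least $1-\beta$, for all $P\in\mathcal F$. It uses $O\big(\frac1\varepsilon\log\frac2{\varepsilon\beta\delta}\big)$ samples, where the constant depends on the problem and on $\alpha$.*

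*For every $a>0$, the conclusion fails for some estimable target with $e_p\le a/p$.*

As an example, fix weights $\omega_j\ge0$ summing to one, and consider all mixtures $\sum_{j\ge1}\omega_jP_j$ in Kolmogorov distance. Let each $P_j$ be an arbitrary shift and rescaling of a distribution on $[0,1]$ whose CDF has a prescribed Hölder bound.

The shapes of the first $k$ components have arbitrarily fine finite nets of finitely supported laws, and one parameter can index such a net. Their shifts and scales take $2k$ more parameters. The remaining components can be replaced by $k$ atoms. Hence we can arrange $e_{3k+1}\le k^{-2}+k^{-1}\sum_{j>k}\omega_j=o(1/k)$, and the theorem applies however slowly the weights decay.

We derive Theorem 5.1 from a quantitative reduction.

**Definition 5.2.** A **score model** with $p\ge1$ parameters and $q\ge1$ outputs is a family of functions $f_\theta:\mathbb R^q\to\mathbb R\cup\{\infty\}$, for $\theta\in\Theta\subseteq\mathbb R^p$, with two properties:

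* For each real $u$, the set $\{(\theta,y):\theta\in\Theta,\ f_\theta(y)\le u\}$ is semialgebraic.
* For each $\theta\in\Theta$, some $y$ has $f_\theta(y)\le0$.

The model has size $s$ if all these sets have formulas of size $s$. Two functions are **$r$-close** if $f\le f'+r$ and $f'\le f+r$ everywhere. Let $B(\theta,r)$ be the set of $\theta'$ such that $f_{\theta'}$ is $r$-close to $f_\theta$.

**Theorem 5.3.** *Fix a score model and $r>0$. Associate an arbitrary function $f_P$ with each $P\in\mathcal F$. Suppose that, for every $P\in\mathcal F$, a non-private algorithm uses $m$ samples to find $\hat\theta\in\Theta$ such that $f_{\hat\theta}$ is $r$-close to $f_P$ with probability at least $9/10$. Then an $(\varepsilon,\delta)$-DP algorithm uses $O\big(\frac m\varepsilon\log\frac{2M}{\varepsilon\beta\delta}\big)$ samples and, with probability at least $1-\beta$, returns $y$ with*
$$f_P(y)\le31\,pq\,r.$$
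*Here $M$ is finite and depends only on the model and $r$. For a model of size $s$, $\log M\le\mathrm{poly}(s)$.*

*Proof (Theorem 5.1).* Choose $q$ with $e_q<\alpha/4$. Then choose $p$ with $pe_p<\alpha/(186q)$. Set $r=\alpha/(62pq)$, so that $e_p<r/3$. For $y\in\Theta_q$, define
$$f_\theta(y)=\operatorname{dist}(\iota_p\theta,\iota_qy)-\tfrac\alpha2,\qquad f_P(y)=\operatorname{dist}(\psi(P),\iota_qy)-\tfrac\alpha2 .$$
Set both functions to $\infty$ outside $\Theta_q$. Restricting to the set $\Theta$ of those $\theta\in\Theta_p$ for which some $f_\theta(y)\le0$ gives a score model.

Estimate $\psi(P)$ non-privately within $r/3$. Choose $\hat\theta\in\Theta_p$ within $2r/3$ of the estimate. When the estimate is accurate, such a point exists, and any such point is within $r$ of $\psi(P)$. It then lies in $\Theta$, since $r+e_q<\alpha/2$, and $f_{\hat\theta}$ is $r$-close to $f_P$. If no such point of $\Theta$ exists, use a fixed default. Theorem 5.3 now returns $y$ with $f_P(y)\le\alpha/2$, as required.

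For the negative statement, let $\omega=\min\{a,1\}$. Take all distributions with mass $1-\omega$ at zero and mass $\omega$ on the positive integers, with $\psi(P)=P$ and the distance $d_K$. This target is estimable. Replacing the positive part by $p$ equal atoms gives $e_p\le\omega/(2p)$.

By (1), the $(1-\omega/2)$-quantile of any estimate with error at most $\omega/4$ is an interior point of the positive part. The sample bound in the theorem would permit $\delta\le a_0/n^2$, contradicting Fact 2.3. ∎

### 5.1 Rounding One Coordinate at a Time

**Proposition 5.4.** *For every score model and $r>0$, there are a Borel map $\pi:\Theta\to\mathbb R^q$ and a finite $M$ such that, for all $\theta$,*
$$f_\theta(\pi(\theta))\le14\,pq\,r\qquad\text{and}\qquad|\pi(B(\theta,r))|\le M .$$
*For a model of size $s$, $\log M\le\mathrm{poly}(s)$ uniformly in $r$.*

*Proof.* Apply $t\mapsto t/(1+|t|)$ to each output coordinate, so that outputs lie in $(-1,1)^q$. Let $k=4p+3$.

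**Construction.** Suppose the prefix $y_{<i}$ has been chosen. For $u\ge0$, let
$$A(\theta,u)=\{t:\ f_\theta(y_{<i},t,t')\le2(i-1)kr+u\ \text{ for some }t'\in(-1,1)^{q-i}\}.$$
We maintain the invariant that $A(\theta,0)$ is nonempty. For $i=1$, this is part of the definition of a score model.

Let $I_0(\theta)$ be the leftmost connected component of $A(\theta,0)$. Let $I_j(\theta)$ be the component of $A(\theta,2jr)$ that contains it. For a fixed prefix, these form a chain whose lengths are semialgebraic in $\theta$.

Proposition 3.4 with $b=0$ gives $T$ and $\Sigma$, depending on the prefix but not on $\theta$, for which `round-chain` never returns $\bot$ on these chains. Let $y_i$ be its output. Then $y_i\in A(\theta,2kr)$, which is the invariant for the next coordinate. At the end, $\pi(\theta)=y$ satisfies $f_\theta(y)\le2qkr\le14pqr$.

**Counting.** Fix $\theta^*$ and a prefix, and consider all $\theta\in B(\theta^*,r)$ that reach this prefix. Each $I_0(\theta)$ lies in one component $J$ of $A(\theta^*,r)$. Since $J\subseteq A(\theta,2r)$, we have $J\subseteq I_1(\theta)$.

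Suppose $\theta$ and $\theta'$ give the same $J$. Their scores are $2r$-close, so $I_j(\theta)$ is a connected subset of $A(\theta',2(j+1)r)$. It meets $J\subseteq I_{j+1}(\theta')$, and is therefore contained in $I_{j+1}(\theta')$. Thus the chains with a given $J$ are interleaved.

By Proposition 3.2, $y_i$ takes $O(K(|\Sigma|+k\log T))$ values, where $K$ bounds the number of components of $A(\theta^*,r)$.

**Uniformity.** Perform each quantifier elimination with the prefix among the free variables, and substitute its value afterwards. This bounds $K$, and the degree of the polynomial $G$ in Proposition 3.4, independently of $\theta^*$ and the prefix. Multiplying the counts over the $q$ coordinates gives a finite $M$.

Components and their endpoints can be defined with a constant number of additional quantifier blocks. For a model of size $s$, Fact 2.4 therefore bounds $K$, $T$ and $|\Sigma|$ by $2^{\mathrm{poly}(s)}$.

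With these choices, the coefficients of $G$ are piecewise polynomial in the prefix. The graph of $\pi$ is then a countable union of semialgebraic sets. This gives the measurability needed here and below. ∎

*Proof (Theorem 5.3).* Take $\pi$ from Proposition 5.4 at radius $2r$. Run the non-private algorithm on $N=O\big(\frac1\varepsilon\log\frac{2M}{\varepsilon\beta\delta}\big)$ blocks, obtaining $\theta_1,\dots,\theta_N$. Block $i$ approves the set $\pi(B(\theta_i,2r))$, which always has at most $M$ elements. Select a candidate by Lemma 2.2. This procedure is private, and we may assume $N\ge4H$.

Call a block good if its score is $r$-close to $f_P$. By Hoeffding's inequality, at least $3N/4$ blocks are good with probability at least $1-\beta$. If block $i$ is good, then every good block approves $\pi(\theta_i)$. The output $y$ therefore has more than $N/2$ votes, and one of them comes from a good block.

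It follows that $y=\pi(\theta)$ for some $\theta$ whose score is $3r$-close to $f_P$. Hence $f_P(y)\le28pqr+3r\le31pqr$. ∎

### 5.2 Releasing Low-Sensitivity Statistics

**Corollary 5.5.** *Let $\operatorname{dist}$ be a pseudometric on $\Theta\subseteq\mathbb R^p$, possibly taking the value $\infty$. Suppose each relation $\operatorname{dist}(\theta,\theta')\le u$ has a formula of size $s$. Let $\varphi$ map datasets to $\Theta$, with $\operatorname{dist}(\varphi(\mathbf x),\varphi(\mathbf x'))\le\Delta$ for neighboring datasets, where $\Delta>0$. Then an $(\varepsilon,\delta)$-DP algorithm always returns $y\in\Theta$ with*
$$\operatorname{dist}(y,\varphi(\mathbf x))\le\frac{\Delta p^2}{\varepsilon}\cdot O\big(\mathrm{poly}(s)+\log(1/\delta)\big).$$

*Proof.* Use the score model $f_\theta(y)=\operatorname{dist}(\theta,y)$, set to $\infty$ for $y\notin\Theta$. Let $M$ be the bound in Proposition 5.4, which does not depend on the radius. Put $H_0=(4/\varepsilon)\ln(4M/\delta)$, and take $\pi$ at radius $r=\Delta H_0$.

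Give each $y$ in the image of $\pi$ the cost $\operatorname{dist}(\varphi(\mathbf x),\pi^{-1}(y))/\Delta$. These costs satisfy the hypotheses of Lemma 2.1 with $L=M$. The output is $\pi(\theta)$ for some $\theta$ within $r$ of $\varphi(\mathbf x)$, so its error is at most $(1+14p^2)r$. ∎

For example, let $h_\theta$ be a ReLU network with a fixed architecture, and let $\operatorname{dist}(\theta,\theta')=\sup_x|h_\theta(x)-h_{\theta'}(x)|$. Quantifying over the input and the neuron values gives a formula of size polynomial in the architecture. The hypothesis on $\varphi$ is then uniform stability of predictions, in the sense of [BE02]. The corollary releases a network of the same architecture that is close to the trained one at every input.

### 5.3 Bounded Normalized Variance

Theorem 5.3 contains the qualitative interior point theorem of [ASSU23]. Let $\sigma=\mathbb E|X-\mu|>0$, and use the two-parameter score $f_{(\mu,\sigma)}(y)=\ln(1+|y-\mu|/\sigma)$. Under $C$-bounded normalized variance, Chebyshev's inequality gives a $1/200$-close score from $O(C)$ samples. The private output then satisfies $|y-\mu|\le\sigma/2$. It is an interior point, because $\mathbb E(X-\mu)_+=\mathbb E(\mu-X)_+=\sigma/2$.

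The same assumption suffices for nonlinear prediction. Let $h_y(x)$ be a real-valued semialgebraic function of $(y,x)\in\mathbb R^q\times\mathbb R^d$. Let each $P\in\mathcal F$ be a distribution of labeled examples with a target parameter $y_P$. Write $\|g\|_P=\mathbb E_P|g(x)|$.

**Corollary 5.6.** *Suppose that under every $P\in\mathcal F$, every difference $h_y(x)-h_{y'}(x)$ is square-integrable and has $C$-bounded normalized variance. Suppose also that, for every $\gamma>0$, a non-private learner with a fixed sample size finds $a$ with $\|h_a-h_{y_P}\|_P\le\gamma$, with probability at least $0.95$ for all $P\in\mathcal F$. Then every accuracy can also be attained with $(\varepsilon,\delta)$-DP and probability at least $1-\beta$, from finitely many samples.*

*Proof.* We use a small-ball argument in the style of [Men15]. Every difference $g$ satisfies $\mathbb Eg^2\le C'\|g\|_P^2$ with $C'=4C+1$. The Paley–Zygmund and Markov inequalities give
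$$\Pr\big[|g|\ge\tfrac12\|g\|_P\big]\ge\frac1{4C'},\qquad\Pr\big[|g|>16C'\|g\|_P\big]\le\frac1{16C'}.$$
These events belong to a fixed semialgebraic family, which has finite VC dimension. So there is an $m$, independent of $P$ and $\gamma$, such that a sample $S$ of $m$ points estimates all their probabilities within $1/(32C')$, with probability at least $0.95$.

Let $\rho_S(g)$ be the $\lceil m/(8C')\rceil$th largest value of $|g|$ on $S$. On the event just described, every difference satisfies $\frac12\|g\|_P\le\rho_S(g)\le16C'\|g\|_P$. Define
$$f_{(a,S)}(y)=\ln\Big(1+\frac{\rho_S(h_y-h_a)}\gamma\Big),\qquad f_P(y)=\ln\Big(1+\frac{\|h_y-h_{y_P}\|_P}\gamma\Big).$$

The first family is a score model with $p=q+md$ parameters. With probability at least $9/10$, the two functions are $\ln(32C')$-close. Theorem 5.3 returns $y$ with $\|h_y-h_{y_P}\|_P\le\gamma(32C')^{31pq}$. Since $p$ does not depend on $\gamma$, this error can be made arbitrarily small. ∎

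Without the moment assumption, the corollary is false already for threshold functions [BNSV15].

## A Appendix

### A.1 Technical proofs for private selection

*Proof (Lemma 2.1).* Let $a=\varepsilon/4$ and $\tau=e^{-aH_0}=\delta/(4L)$. Sample $z$ with probability proportional to
$$w_{\mathbf x}(z)=\max\{e^{-ac_{\mathbf x}(z)}-\tau,\,0\}.$$
Only candidates of cost below $H_0$ have positive weight. The total weight $W_{\mathbf x}$ is at least $1-\tau\ge1/2$.

For neighboring datasets, $w_{\mathbf x}(z)\le e^aw_{\mathbf x'}(z)+(e^a-1)\tau$. Sum this over the at most $L$ candidates of positive weight in a set $E$. Since $e^a-1\le2a$, we get
$$w_{\mathbf x}(E)\le e^aw_{\mathbf x'}(E)+a\delta/2 .$$
Exchanging the two datasets gives $W_{\mathbf x'}\le(e^a+a)W_{\mathbf x}\le e^{2a}W_{\mathbf x}$. Therefore
$$\frac{w_{\mathbf x}(E)}{W_{\mathbf x}}\le e^{3a}\,\frac{w_{\mathbf x'}(E)}{W_{\mathbf x'}}+\delta,$$
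which proves privacy. ∎

*Proof (Lemma 2.2).* Add a dummy candidate that always has $H$ votes. Give each candidate a cost equal to half the gap between its vote count and the largest count. Changing one voter changes each cost by at most one, and the leader has cost zero.

A candidate of cost below $H/2$ has a positive vote count, so there are at most $NL+1$ such candidates. Apply Lemma 2.1 with $H_0=H/2$. If $v\ge2H$, the output has more than $v-H\ge H$ votes, so it is not the dummy. ∎
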